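\documentclass[12pt,reqno]{article}
\usepackage{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\roman*)}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Pop}{Pop}

\begin{document}

\title{Rank bounds of optimal order for randomly signed matrices\\
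with a regular subgraph of comparable degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $W$ be a fixed $n\times n$ matrix of zeros and ones with at most $Kd$ ones in each row, and suppose that its support contains a $d$-regular spanning subgraph. Let $A$ be obtained by giving the ones independent uniform signs. We prove that there is $c>0$, depending only on $K$, such that
\[
\forall k\ge 1\qquad \Prob\left(\rank A\le n-k\right)\le \left(ne^{-cd}\right)^k .
\]
No expansion or connectivity is assumed, the support need not be regular, and the ones may be replaced by nonzero integers of absolute value at most $\exp(e^{cd})$. In particular, $A$ is invertible with high probability once $d\ge C\log n$, where $C=C(K)$. For fixed $K$, both this threshold and the exponent $dk$ are optimal up to constants. As an application, signed random combinatorial matrices with $d\ge C\log n$ nonzero entries per row are singular with probability exponentially small in $d$.
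\end{abstract}

\section{Introduction}\label{sec1}

Let $A$ be a real $n\times n$ matrix with singular values $s_1(A)\ge\dots\ge s_n(A)$. Its rank is at most $n-k$ exactly when the last $k$ of them vanish. If the entries are discrete random variables, this event can have positive probability, and every lower tail estimate for $s_n(A)$ has to bound that probability for $k=1$.

For the matrix $\Xi$ of independent uniform signs, the problem is well understood. Koml\'os \cite{Komlos} showed that the singularity probability tends to zero, and Kahn, Koml\'os and Szemer\'edi \cite{KKS} showed that it is exponentially small. Tikhomirov \cite{Tikhomirov} found the exponential rate, and Hu, Song and Wu \cite{HSW} found the asymptotics. The bound $\Prob(\rank\Xi\le n-k)\le e^{-cnk}$ is due to Rudelson \cite{Rudelson} for $k\le c\sqrt n$, and to Hunter, Kwan, Sauermann and Sawhney \cite{HKSS} for all $k$.

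In this paper we study the Hadamard product $W\circ\Xi$, where $W$ is deterministic and may be sparse. We identify the support of $W$ with a bipartite graph between rows and columns. If this graph has no perfect matching, then $W\circ\Xi$ is always singular. Our aim is to show that a robust form of the matching condition is already sufficient for invertibility.

Two random models lead to this question after conditioning on the support. The first is the signed random combinatorial matrix $M_n=Q_n\circ\Xi$, where the rows of $Q_n$ are independent uniform $0/1$ vectors with $d$ ones. For $d$ proportional to $n$, the lower bound of K.~Yu \cite{Yu} and the upper bound of Shi, Song, K.~Yu and T.~Yu \cite{SSYY} show that $s_n(M_n)$ is typically of order $n^{-1/2}$, and \cite{Yu} gives an exponentially small singularity probability. For the sparse unsigned matrix $Q_n$, see \cite{LLY}.

The second is the signed random $d$-regular digraph. Cook \cite{Cook} bounded its singularity probability by $O(d^{-1/4})$ for $d\ge C\log^2n$. In the dense regime, Ferber, Jain, Luh and Samotij \cite{FJLS} obtained $\exp(-n^c)$, and Liang, Shi, K.~Yu and T.~Yu \cite{LSYY} recently bounded the probability of corank at least $k$ by $e^{-cnk}$. These proofs use pseudorandom properties of the support. In particular, Cook's result comes from a theorem on deterministic supports, which assumes degrees at least $C\log^2n$, expansion of small sets, and the absence of large sparse submatrices. Among supports that do not expand, band matrices of bandwidth $n^\alpha$ with $\alpha>2/3$ were treated by Han \cite{Han} for certain discrete entry distributions.

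Our main result needs no expansion, and it holds down to logarithmic degree.

\begin{theorem}\label{thm:main}
For every $K\ge1$ there is $c>0$ with the following property. Let $1\le d\le n$, and let $W$ be an $n\times n$ integer matrix such that
\begin{enumerate}
\item the support of $W$ contains a $d$-regular spanning subgraph;
\item each row of $W$ has at most $Kd$ nonzero entries;
\item all entries of $W$ have absolute value at most $\exp(e^{cd})$.
\end{enumerate}
Then, for every integer $k\ge1$,
\[
\Prob\left(\rank(W\circ\Xi)\le n-k\right)\le\left(ne^{-cd}\right)^k .
\]
\end{theorem}

With $K=1$, the theorem applies to every $d$-regular support. It therefore contains the rank bounds of \cite{HKSS,LSYY}, and extends the latter to all $d\ge C\log n$. The support of $M_n$ is typically not regular, but it satisfies (i) and (ii) with $\lfloor d/2\rfloor$ in place of $d$.

\begin{corollary}\label{cor:comb}
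There are absolute constants $C,c>0$ such that the following holds for $n\ge2$ and $C\log n\le d\le n$. With probability at least $1-e^{-cd}$, the support $Q_n$ satisfies
\[
\forall k\ge1\qquad \Prob\left(\rank M_n\le n-k\mid Q_n\right)\le e^{-cdk}.
\]
In particular, $\Prob(s_n(M_n)=0)\le2e^{-cd}$.
\end{corollary}

\begin{remark}[Optimality]
Let $W$ be block diagonal with $n/d$ all-ones blocks of size $d\ge2$. Making rows equal within blocks gives $\Prob(\rank(W\circ\Xi)\le n-k)\ge2^{-dk}$ for $k\le n-n/d$. The blocks are independent, so $W\circ\Xi$ is singular with probability tending to one if $d\le(1-\eta)\log_2n$ for a fixed $\eta>0$. We do not determine the best constant $c$, and our method gives no useful lower bound on $s_n(W\circ\Xi)$.
\end{remark}

\begin{remark}[The hypotheses]
Condition (i) cannot be weakened to minimum degree $d$ together with a perfect matching. The full block triangular pattern with diagonal blocks of sizes $d,2,d$ has both properties, and its random signing is singular with probability at least $1/2$. We do not know whether (ii) and (iii) are needed.
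\end{remark}

\begin{remark}[Comparison with unsigned entries]\label{rem:unsigned}
The theorem fails if the signs are replaced by uniform $0/1$ variables, even for regular supports with $d$ of order $\sqrt{n/\log n}$. The example is of the type given by Goel, Kapralov and Khanna \cite{GKK}. Let $\ell=\lceil2\log_2d\rceil$, and delete one edge from each of $\ell d$ copies of $K_{d,d}$. Form $d$ chains of $\ell$ copies by joining the deficient row of each copy to the deficient column of the next. Join a new row to the $d$ remaining deficient columns, and a new column to the $d$ remaining deficient rows. The graph is $d$-regular, and every perfect matching uses all $\ell+1$ links of some chain. With $0/1$ entries, the matrix is thus invertible with probability at most $1/d$.
\end{remark}

We prove the theorem modulo a prime $p$ of size $e^{\varepsilon d}$, by bounding the entropy of a pair consisting of the matrix and a kernel vector $v$. As in Kahn's work on the hard-core model \cite{Kahn}, Shearer's inequality reduces this to a count of the possible restrictions of $v$ to one row. Counting vectors modulo a prime is the approach of \cite{FJLS}; Proposition~\ref{prop:count} supplies a count valid for exponentially large $p$.

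The restriction of $v$ to a row may be either zero or generic, and this choice makes the direct argument lose a factor of about $2^{n/d}$. Remark~\ref{rem:unsigned} shows that removing the loss requires using that the entries never vanish. We remove it by describing the support of $v$ separately. A row that meets the support normally forces further columns into it, unless a cancellation occurs in that row. We encode the cancellations with slightly tilted probabilities, and pay for the tilt by an edge count in the regular subgraph.

\subsection{Organization}
Section~\ref{sec2} fixes notation and recalls standard tools. Section~\ref{sec3} contains the estimates for a single row and for a single block. Theorem~\ref{thm:main} and Corollary~\ref{cor:comb} are proved in Section~\ref{sec4}.

\section{Preliminaries}\label{sec2}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, and $u_I$ for the restriction of a vector $u$ to a set $I$ of coordinates. Logarithms are natural. Throughout, $p$ is a sufficiently large prime and $L=\log p$. The standard bilinear form on $\F_p^m$ is $\ip\cdot\cdot$, and $\xi$ is a uniform sign vector of the appropriate length.

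We put $A=W\circ\Xi$, let $G$ be the support graph, and fix a $d$-regular spanning subgraph $G_0\subset G$. The letters $i$ and $j$ denote rows and columns. Neighborhoods in $G$ and $G_0$ are written $N(\cdot)$ and $N_0(\cdot)$. The word \emph{adjacent} refers to $G$, and $e(G)$ is the number of edges of $G$.

\subsection{Entropy}
Let $H$ denote Shannon entropy. For a random variable $U$ on a finite set and any function $h$, Gibbs' inequality states that
\begin{equation}\label{eq:gibbs}
H(U)+\E h(U)\le\log\sum_ue^{h(u)},
\end{equation}
with equality when the law of $U$ is proportional to $e^h$. In particular, $H(U)\le\E\log(1/\nu(U))$ for every measure $\nu$ of mass at most one. We call $\log(1/\nu(U))$ the \emph{cost} of recording $U$. When several objects are recorded in turn, each measure may depend on the earlier objects, and the expected total cost bounds the joint entropy.

A list of $t$ elements of $[n]$ costs $(t+1)\log(n+1)$. A $t$-element subset of a known $m$-element set can be recorded at cost at most
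\begin{equation}\label{eq:subset}
\log(m+1)+\log\binom mt\qquad\text{or}\qquad \eta m+t\log(1/\eta),
\end{equation}
where $\eta\in(0,1)$ is fixed in advance. In these three bounds, $t$ need not be known.

Let $N_1,N_2,\dots$ be sets of coordinates of a random vector $U$. If each coordinate lies in exactly $d$ of them, Shearer's inequality \cite{CGFS} gives $H(U)\le\frac1d\sum_iH(U_{N_i})$. If the coordinates are independent and each lies in at most $d$ of the sets, Finner's inequality \cite{Finner} gives, for nonnegative functions $F_i$,
\begin{equation}\label{eq:finner}
\E\prod_iF_i(U_{N_i})\le\prod_i\left(\E F_i(U_{N_i})^d\right)^{1/d}.
\end{equation}

\subsection{Anti-concentration}
For $w\in\F_p^m$, put $\psi(w)=\sum_j(1-\cos(2\pi w_j/p))$ and
\[
f(w)=\Prob(\ip\xi w=0),\qquad \rho(w)=\max_{x\in\F_p}\Prob(\ip\xi w=x),\qquad g(w)=\frac1p\sum_{x\in\F_p}e^{-\psi(xw)/4}.
\]
The function $\sqrt\psi$ is subadditive, because $2\psi(w)=\sum_j|1-e^{2\pi \mathrm i w_j/p}|^2$. Deleting coordinates does not decrease $\rho$ or $g$. For $w\ne0$ we have $f(w)\le1/2$ and
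\begin{equation}\label{eq:LO}
f(w)\le\rho(w)\le g(w)\le p^{-1}+2|\supp w|^{-1/2}.
\end{equation}
The middle inequality follows from Fourier inversion and $|\cos t|\le e^{-(1-\cos2t)/4}$. The last follows from H\"older's inequality and $1-\cos2\pi t\ge8t^2$ for $|t|\le1/2$.

We also use Odlyzko's observation \cite{Odlyzko}. A vector with independent coordinates, each having atoms of mass at most $\beta$, lies in a given subspace of codimension $r$ with probability at most $\beta^r$.

\begin{definition}
A vector $w$ is \emph{generic} if $g(w)\le p^{-1}+p^{-2}$. It is \emph{structured} if it is neither zero nor generic.
\end{definition}

\section{Structured vectors and cancellation estimates}\label{sec3}

\subsection{Counting structured vectors}

The goal of this subsection is the following estimate.

\begin{proposition}\label{prop:count}
There is an absolute constant $c_1>0$ such that, whenever $m\ge L/c_1$,
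\[
\sum_{w\in\F_p^m\ \mathrm{structured}}g(w)^m\le e^{-c_1m}.
\]
\end{proposition}

The proof uses the comparison with lazier rows from \cite{KKS}, which builds on Hal\'asz \cite{Halasz}. For $t\in\{1/8,1/4\}$, let $Y_t\in\F_p^m$ have independent coordinates, each the difference of two independent Poisson variables of mean $t/2$. For a subspace $V$ of dimension $r$, Fourier inversion gives
\[
g_t(V):=\Prob(Y_t\in V^\perp)=p^{-r}\sum_{u\in V}e^{-t\psi(u)}.
\]
If $V$ is spanned by $w$, then $g_{1/4}(V)=g(w)$. By Fourier inversion and convexity of the exponential, every atom of a coordinate of $Y_t$ is at most
\begin{equation}\label{eq:atom}
\frac1p\sum_{x\in\F_p}e^{-t(1-\cos(2\pi x/p))}\le\frac{1+e^{-2t}}2\le e^{-1/10}.
\end{equation}
We need a gain that is exponential in $r$. Over $\mathbb Q$, such a gain is the main ingredient of \cite{HKSS}. We prove a version over $\F_p$ by an entropy argument. Put $\kappa=1/12800$.

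\begin{lemma}\label{lem:lazy}
Let $w\ne0$ satisfy $g(w)>21/(20p)$. Let $V\ni w$ have dimension $r$, and suppose that $g_{1/4}(V)\ge e^{-\kappa(r-1)}g(w)$. Then $g_{1/8}(V)\ge e^{8\kappa r}g_{1/4}(V)$.
\end{lemma}

\begin{proof}
Let $U\in V$ have law $e^{-\psi/4}/\mathcal Z$, where $\mathcal Z=p^rg_{1/4}(V)$, and put $a=\E\psi(U)$. By Jensen's inequality, $g_{1/8}(V)\ge e^{a/8}g_{1/4}(V)$. It suffices to show that $a\ge r/200$.

Suppose that $r=1$ and $a<1/200$. Let $I=\{u\in V:\psi(u)\le1/5\}$. Then $\Prob(U\in I)\ge39/40$, so $\mathcal Z\le\frac{40}{39}|I|$. Since $\Prob(U=0)<20/21$, the symmetric set $I$ has at least three elements. We have $\psi\le4/5$ on $I+I$, while the average of $\psi$ on $V$ is $|\supp w|\ge1$. Thus $I+I\ne V$, and the Cauchy--Davenport inequality gives $|I+I|\ge2|I|-1\ge\frac53|I|$. Hence $\mathcal Z\ge\frac53e^{-1/5}|I|>\frac{40}{39}|I|$, a contradiction.

Now let $r\ge2$, and let $U'$ be an independent copy of $U$. Subadditivity gives $\E\psi(U+2U')\le9a$. By \eqref{eq:gibbs} with $h=-\psi/4$,
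\begin{equation}\label{eq:upperdoubling}
H(U+2U')\le\log\mathcal Z+9a/4=H(U)+2a.
\end{equation}
Choose $r$ coordinates that determine the elements of $V$. Lift these coordinates of $U$ and $U'$ to integers in $(-p/2,p/2)$, obtaining $\tilde U,\tilde U'\in\Z^r$. Put $R=\tilde U+2\tilde U'$.

For $l\ge1$ let $h_l=H(\tilde U\bmod2^l\mid\tilde U\bmod2^{l-1})$, and let $h_0=0$. Then $H(U)=h_1+\dots+h_D$, where $D=\lceil\log_2p\rceil$. Conditioning further on $\tilde U'$, or on $\tilde U$, shows that
\[
H(R\bmod2^l\mid R\bmod2^{l-1})\ge\max(h_l,h_{l-1}).
\]
Sum over $l\le D+1$, using $h_l$ up to an index where it is largest and $h_{l-1}$ afterwards. This gives $H(R)\ge H(U)+\max_lh_l$. Since $H(U)\ge\log\mathcal Z\ge(r-1)(L-\kappa)$, we obtain
\begin{equation}\label{eq:lowerdoubling}
H(R)\ge H(U)+H(U)/D\ge H(U)+r/4.
\end{equation}
The vector $R$ is determined by $U+2U'$ and $r$ carries in $\{-1,0,1\}$. A carry is nonzero only if the corresponding coordinate of $\tilde U$ or $\tilde U'$ exceeds $p/6$ in absolute value. The expected number of nonzero carries is therefore at most $4a$. By \eqref{eq:gibbs}, the carries have entropy at most $12a+r\log(1+2e^{-3})\le12a+r/8$. Together with \eqref{eq:upperdoubling} and \eqref{eq:lowerdoubling}, this yields $14a\ge r/8$, which is enough.
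\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
For uniform $w$, the nonnegative variable $pg(w)-1$ has mean at most $pe^{-m/10}$, by \eqref{eq:atom}. So the proportion of structured vectors is at most $p^2e^{-m/10}$. Those with $g(w)\le21/(20p)$ contribute at most $p^2e^{-m/20}$ to the sum.

To each remaining structured $w$, assign a subspace $V\ni w$ that maximizes $e^{\kappa\dim V}g_{1/4}(V)$. Let $r=\dim V$. Then Lemma~\ref{lem:lazy} applies, and
\begin{equation}\label{eq:closed}
g_{1/4}(V')\le e^{-\kappa(\dim V'-r)}g_{1/4}(V)\qquad\text{for all }V'\supset V.
\end{equation}
Odlyzko's bound gives $e^{-r/10}\ge g_{1/4}(V)\ge e^{-\kappa r}/p$. Hence $r\le20L\le m/2$ and $g_{1/4}(V)\ge p^{-2}$.

Consider an $m\times m$ matrix with independent rows, of which the first $m'=\lfloor m/2\rfloor$ are copies of $Y_{1/8}$ and the others are copies of $Y_{1/4}$. By Lemma~\ref{lem:lazy}, all rows lie in $V^\perp$ with probability at least $e^{8\kappa rm'}g_{1/4}(V)^m$. Condition on this event. By Odlyzko's bound, the first $m'$ rows are linearly dependent with probability at most $mp^2e^{-m/20}\le1/2$. After that, if the current span has codimension $l$ in $V^\perp$, the next row enlarges it with probability at least $1-e^{-\kappa l}$, by \eqref{eq:closed}. So the kernel equals $V$ with conditional probability at least $\frac12\prod_{l\ge1}(1-e^{-\kappa l})=:1/C$.

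These events are disjoint for different $V$. Summing over the assigned subspaces gives
\[
\sum_Ve^{8\kappa m'\dim V}g_{1/4}(V)^m\le C.
\]
At most $p^r$ vectors are assigned to $V$, and each has $g(w)\le e^{\kappa r}g_{1/4}(V)$. Their total contribution is at most $C\max_{r\ge1}e^{r(L+\kappa m-8\kappa m')}\le Ce^{-\kappa m}$. The proposition follows if $c_1$ is small enough.
\end{proof}

We use the proposition in the following form.

\begin{corollary}\label{cor:code}
There is an absolute constant $c_0\in(0,1/2)$ such that, for $d\ge3L/c_1$, there is a measure $\mu$ of mass at most one on $\F_p^d$ with the following property. If $w$ is structured and has $m(w)$ zero coordinates, then
\[
\frac1d\log\frac1{\mu(w)}\le\Big(1-\frac{m(w)}{4d}\Big)\log\frac1{g(w)}-c_0.
\]
\end{corollary}

\begin{proof}
We must show that $\sum g(w)^{d-m(w)/4}\le e^{-c_0d}$, the sum being over structured $w$. Fix a support of size $d-m$. Apply Proposition~\ref{prop:count} in dimension $\max(d-m,\lfloor d/2\rfloor)\le d-m/2$, padding with zeros. The sum of $g(w)^{d-m/2}$ over structured vectors with this support is then at most $e^{-c_1d/3}$.

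Choose $\eta>0$ so that at most $e^{c_1d/6}$ supports have $\min(m,d-m)\le\eta d$. For all other supports, \eqref{eq:LO} gives $g(w)^{m/4}\le2^{-d}$, since $p$ and $d$ are large. Summing over supports completes the proof.
\end{proof}

\subsection{Predicting a coordinate from a cancellation}

If $f(u)$ is large, each coordinate of $u$ is almost determined by the others. We need this to remain true, with reasonable probability, when only the predecessors of the coordinate in a random order are known.

For $u\ne0$ with $f(u)>0$, let $V(u)$ be the space of vectors orthogonal to every sign vector that is orthogonal to $u$. Put $k(u)=\dim V(u)\ge1$. Given an order of the coordinates, call a coordinate \emph{forced} if, on $V(u)$, it is a linear function of its predecessors.

\begin{lemma}\label{lem:forced}
We have $f(u)\le2^{-k(u)}$. In every order, at most $k(u)$ coordinates are not forced. In a uniformly random order, each coordinate is forced with probability at least $1/(k(u)+1)$.
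\end{lemma}

\begin{proof}
The first claim is Odlyzko's bound for $V(u)^\perp$. The unforced coordinates are linearly independent functionals on $V(u)$, which gives the second. Since some sign vector is orthogonal to $V(u)$, each coordinate functional lies in the span of the others, and hence in the span of at most $k(u)$ others. These all precede it with probability at least $1/(k(u)+1)$.
\end{proof}

When $f(u)$ is small, $V(u)$ may be expensive to describe, and we use a list of candidates instead. Fix $\tau\ge1$. For a sequence $y=(y_1,\dots,y_t)$, define
\begin{align*}
\Pop(y)&=\{x\in\F_p:\Prob(\ip\xi y=x)\ge e^{-\tau}/10\},\\
\mathcal L(y)&=\bigcup_{y',y''}\Big(\Pop(y')+\tfrac12\big(\Pop(y'')-\Pop(y'')\big)\Big),
\end{align*}
where $y'$ and $y''$ run over initial segments of $y$. The set $\mathcal L(y)$ is symmetric and has at most $10^3(t+1)^2e^{3\tau}$ elements.

\begin{lemma}\label{lem:list}
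Let $f(u)=e^{-\lambda}$ with $1\le\lambda\le\tau$, and fix a coordinate $j$. Order the coordinates uniformly at random, and let $y$ be the sequence of entries preceding $u_j$. Then $u_j\in\mathcal L(y)$ with probability at least $1/(1000\lambda)$.
\end{lemma}

\begin{proof}
Let $m=\lceil300\lambda\rceil$, and fix a partition $R_1,\dots,R_m$ of the coordinates other than $j$. Write $E_l=\bigcup_{l'<l}R_{l'}$, $E_l'=\bigcup_{l'\ne l}R_{l'}$ and $S_I=\ip{\xi_I}{u_I}$. We claim that at least half of the indices $l$ satisfy
\begin{equation}\label{eq:goodindex}
u_j\in\Pop(u_{E_l'})+\tfrac12\big(\Pop(u_{E_l})-\Pop(u_{E_l})\big).
\end{equation}
Every restriction of $u$ has $\rho\ge e^{-\lambda}$. So all but at most $100\lambda$ indices satisfy $\rho(u_{E_l\cup R_l})\ge0.99\rho(u_{E_l})$. For such an index, let $x$ be a most likely value of $S_{E_l\cup R_l}$. Values outside $\Pop(u_{E_l})$ are taken by $S_{E_l}$ with probability less than $\rho(u_{E_l})/2$. Hence $x-S_{R_l}\in\Pop(u_{E_l})$ with probability at least $0.98$, and the same holds for $x+S_{R_l}$ by symmetry. It follows that the event
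\[
\mathcal B_l=\{2S_{R_l}\notin\Pop(u_{E_l})-\Pop(u_{E_l})\}
\]
has probability at most $0.04$.

These events are independent, so the number $Y$ of them that occur satisfies $\E e^Y\le e^{0.07m}$. Now condition on $\ip\xi u=0$. By Jensen's inequality, the conditional mean of $Y$ is at most $\lambda+0.07m$. So at most $2\lambda+0.14m$ of the events have conditional probability above $1/2$. At least $m/2$ indices remain. For each of them, fixing the signs outside $E_l'$ shows that
\[
\Prob\big(\ip\xi u=0,\ S_{E_l'}\notin\Pop(u_{E_l'})\big)\le e^{-\tau}/10\le f(u)/10 .
\]
Thus some solution of $\ip\xi u=0$ avoids $\mathcal B_l$ and has $S_{E_l'}\in\Pop(u_{E_l'})$. This proves the claim.

Generate the order by independent uniform times in $[0,1]$, and let $R_l$ consist of the coordinates other than $j$ with times in $((l-1)/m,l/m]$. Moving $R_l$ behind all other parts preserves the distribution, and it turns $E_l$ and $E_l'$ into initial segments. Averaging over $l$, we find that $u_j\in\mathcal L(u_{R_1\cup\dots\cup R_{m-1}})$ with probability at least $1/2$. Independently, the time of $j$ lies in the last interval with probability $1/m$.
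\end{proof}

\subsection{Invertibility over almost regular blocks}

\begin{lemma}\label{lem:block}
Assume that $d\ge3L/c_1$, that $p\ge n$, and that $p$ divides no nonzero entry of $W$. Let $I$ be a nonempty set of rows and $I'$ a set of columns with $|I'|=|I|$. Suppose that $G_0$ has at least $d|I|-d/4$ edges between them. Then, with probability at least $1-p^{-1/2}$, the submatrix $A_{I\times I'}$ has no kernel vector modulo $p$ with all coordinates nonzero.
\end{lemma}

\begin{proof}
Every row of $I$ has a $G_0$-neighbor in $I'$. Define $F(w)=g(w)\one_{\{w\ne0\}}$. By \eqref{eq:LO}, the expected number of kernel vectors in question is at most
\[
\sum_{y\in\F_p^{I'}}\ \prod_{i\in I}F\big((W_{ij}y_j)_{j\in N_0(i)\cap I'}\big).
\]
For $a\le d$, Proposition~\ref{prop:count} gives $\sum_{w\in\F_p^a}F(w)^d\le(1+1/p)^d+e^{-c_1d}\le(1+2/p)^d$. By \eqref{eq:finner}, the expectation is at most
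\[
p^{|I|}\prod_{i\in I}p^{-|N_0(i)\cap I'|/d}(1+2/p)\le e^2p^{1/4}.
\]
If one such vector exists, then at least $p-1$ exist. Markov's inequality completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec4}

Fix a small $\varepsilon_0>0$ depending on $K$. The theorem is trivial if $n=1$ or $ne^{-cd}\ge1$. By taking $c$ small in terms of $K$ and $\varepsilon_0$, we may therefore assume that $d/\log n$ is as large as we wish. We write $o(1)$ for quantities that tend to zero as $d/\log n\to\infty$, with $K$ and $\varepsilon_0$ fixed and uniformly in everything else. Constants in $O(\cdot)$ depend only on $K$.

Let $x=e^{\varepsilon_0d}$. By the prime number theorem, the primes in $(x,2x]$ have product at least $e^{x/2}$. The product of the nonzero entries of $W$ has absolute value at most $\exp(n^2e^{cd})<e^{x/2}$. So some prime $p\in(x,2x]$ divides none of them. Define
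\[
\varepsilon=L/d,\quad\tau=\varepsilon^{1/2}L,\quad\delta=\varepsilon^2,\quad k_0=\varepsilon^{-1/8},\quad q_0=2^{-k_0},\quad b_0=16/q_0^2 .
\]
Then $\varepsilon_0\le\varepsilon\le2\varepsilon_0$. By \eqref{eq:LO}, a vector with $f\ge q_0$ has at most $b_0$ nonzero coordinates.

From now on we work over $\F_p$, where the rank can only be smaller. Let $e^{-\Lambda}$ be the probability that $\dim\ker A\ge k$, which we may assume to be positive. It suffices to prove that $\Lambda\ge kL/2$. Condition $A$ on this event, and choose $v$ uniformly in $\ker A$. Then
\begin{equation}\label{eq:lower}
H(A)=e(G)\log2-\Lambda,\qquad H(A,v)\ge e(G)\log2-\Lambda+kL.
\end{equation}
We bound $H(A,v)$ from above by recording the following objects in turn: side information $\Phi$, which determines a set $J\subset\supp v$; the vector $v_J$; some bits describing cancellations; the support of $v$; the rest of $v$; and finally $A$.

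Let $S=\supp v$. For each row $i$, put
\[
w_i=(W_{ij}v_j)_{j\in N(i)},\qquad w_i^0=(w_i)_{N_0(i)},\qquad d_i=|N_0(i)\cap S|,\qquad m_i=d-d_i.
\]
The sign vector $\xi_i$ of row $i$ satisfies $\ip{\xi_i}{w_i}=0$. Call the row \emph{low} if $f(w_i)\ge e^{-\tau}$, and \emph{high} otherwise. Let
\[
X=\{i:w_i^0\text{ is structured}\},\quad T=\{i\text{ low}:d_i\ge1\},\quad T_0=\{i\in T:f(w_i)\ge q_0\}.
\]
Since $g(w_i^0)\ge f(w_i)$, we have $T\subset X$. Set $\sigma_i=0$ if $f(w_i)\ge q_0$, and $\sigma_i=\min(\tau,\log(1/f(w_i)))$ otherwise. High rows have $\sigma_i=\tau$, so
\begin{equation}\label{eq:Delta}
\sum_{i\text{ high}}m_i\le\varepsilon^{-3/2}\Delta,\qquad\text{where}\quad\Delta=\frac1d\sum_im_i\sigma_i.
\end{equation}

\subsection{The side information}

We construct $\Phi$ in four steps. All choices are made by fixed rules, so that $\Phi$ is a function of $v$. The stated cost of each step omits an additive $O(\log n)$.

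\textbf{Step 1: heavy columns.} Call $j\in S$ \emph{heavy} if $|N_0(j)\cap X|\ge\delta d$. We first enclose the heavy columns in a small set, in the manner of Sapozhenko's containers \cite{Sapozhenko}. Repeatedly choose and record a column whose $G_0$-neighborhood covers at least $\delta d/2$ new rows of $X$, for as long as this is possible. At most $2|X|/(\delta d)$ columns are chosen. Let $Y$ be the union of their $G_0$-neighborhoods, and let
\[
J'=\{j:|N_0(j)\cap Y|\ge\delta d/2\}.
\]
Then $J'$ contains all heavy columns, and $|J'|\le4|X|/\delta^2$.

Fix $r=r(\varepsilon_0)$ with $4(1+r)e^{-r}\le\varepsilon^4\delta^2$. Sample each row of $X$ independently with probability $r/(\delta d)$. Record the sampled rows $i$ and the sets $N_0(i)\cap S$. A heavy column lies in none of these sets with probability at most $e^{-r}$. Record the missed heavy columns as a subset of $J'$, using \eqref{eq:subset} with $\eta=e^{-r}$. Let $J_0$ consist of the missed heavy columns and the columns of $J'$ that lie in a recorded set $N_0(i)\cap S$. Then $J_0\subset S\cap J'$, and $J_0$ contains all heavy columns.

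For every row,
\[
\frac1d\log\binom d{d_i}=o(1)\Big(1+\frac{m_i\sigma_i}d\Big).
\]
This is clear if $\min(d_i,m_i)\le d/\sqrt{\log d}$. Otherwise \eqref{eq:LO} gives $\sigma_i\ge\frac13\log d$, so $m_i\sigma_i/d\to\infty$. The expected cost of Step 1 is thus at most $\varepsilon^4|X|+o(|X|+\Delta)$. We fix a sample that achieves this bound.

\textbf{Step 2: pins.} Start with $J=J_0$, and let $b=\lceil4\tau\rceil$. While some row $i$ has $f(w_i)\ge e^{-2\tau}$ and $I=(N(i)\cap S)\setminus J\ne\emptyset$, do the following.
\begin{itemize}
\item If $|I|\ge b$, add $b$ elements of $I$ to $J$. The corresponding restriction of $w_i$ has $\rho\ge e^{-2\tau}>2^{-b}$. So two of its signed sums agree, and its entries satisfy a nontrivial relation with coefficients in $\{-1,0,1\}$. Record this relation and one column $j$ that occurs in it.
\item If $|I|<b$, add $I$ to $J$ and record some $j\in I$. By symmetry, the random signed sum of the other entries of $w_i$ equals $W_{ij}v_j$ with probability $f(w_i)$. At most $e^{2\tau}$ values have probability at least $e^{-2\tau}$. Record the position of $W_{ij}v_j$ among them.
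\end{itemize}
We call $j$ a \emph{pin}. In both cases, the record determines $v_j$ from the values of $v$ on the other columns currently in $J$. We also record $i$, the added columns, and the set $N_0(j)\cap T$. The last set has fewer than $\delta d$ elements, since $j$ is not heavy. Let $P$ be the set of pins. At the end, $J\subset S$, $|J|\le|J'|+b|P|$, and
\begin{equation}\label{eq:J}
f(w_i)<e^{-2\tau}\qquad\text{for every row $i$ adjacent to }S\setminus J.
\end{equation}
Split $w_i$ into $u_i=(w_i)_{N(i)\cap J}$ and $y_i=(w_i)_{N(i)\setminus J}$, and put
\[
y_i^0=(w_i)_{N_0(i)\setminus J},\qquad q_i=f(u_i),\qquad a_i=|N_0(i)\cap J|.
\]
By \eqref{eq:J}, low rows have $y_i=0$. Call a row \emph{fragile} if it is adjacent to $J$ and $q_i\ge q_0$. Finally, record the set $P'$ of pins that are adjacent to no fragile row. Since $|N(i)|\le Kd$, Step 2 costs $O(\tau\log(1/\varepsilon))$ per pin.

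\textbf{Step 3: a matching.} By K\"onig's theorem, $G_0$ is a union of $d$ disjoint perfect matchings. If $\pi$ is one of them chosen at random, the column $\pi(i)$ is uniform in $N_0(i)$. Call a high row \emph{blocked} if $\pi(i)\notin S$, and call a low row a \emph{sink} if $\pi(i)\in S$. A sink lies in $T$ and has $\pi(i)\in J$.

Rows of $T_0$ have $d_i\le b_0$, and rows of $T\setminus T_0$ have $\sigma_i\ge k_0\log2$. By Markov's inequality, we can therefore choose $\pi$ so that
\begin{equation}\label{eq:matching}
\begin{gathered}
\#\{\text{blocked rows}\}\le\frac{4\Delta}\tau,\qquad
\#\{\text{sinks in }T_0\}\le\frac{4b_0|X|}d,\\
\sum_{i\in T\setminus T_0,\ \pi(i)\notin S}\sqrt{\sigma_i}\le8\varepsilon^{1/16}\Delta .
\end{gathered}
\end{equation}
Record $\pi$ and the blocked rows. This costs $o(\Delta)$.

\textbf{Step 4: sinks.} Call a row \emph{free} if it is not blocked and $\pi(i)\notin J$. Let $\mathcal D$ be the digraph on the rows with an arc from each free row $i$ to every row adjacent to $\pi(i)$. It is determined by the data recorded so far. We regard each row as reaching itself.

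Start with $\Pi=\emptyset$. While some sink is reachable in $\mathcal D$ from at least $1/\varepsilon$ rows of $T\setminus\Pi$, select it and add to $\Pi$ all rows that reach it. At most $\varepsilon|T\cap\Pi|$ sinks are selected. Record their images under $\pi$ as a subset of $J$, using \eqref{eq:subset} with $\eta=\varepsilon^8$. This determines $\Pi$, at cost at most $\varepsilon^8|J|+8\varepsilon\log(1/\varepsilon)|T\cap\Pi|$.

This completes the construction of $\Phi$. The next lemma contains the edge count that will pay for the cancellations.

\begin{lemma}\label{lem:flow}
The free high rows are exactly the rows in $\pi^{-1}(S\setminus J)$, and all arcs from high rows lead to high rows. All rows of $\Pi$ are low. Moreover,
\[
|T\setminus\Pi|\le\varepsilon^{-3/2}\Delta+\varepsilon^{-1}|T\setminus T_0|+o(|X|).
\]
\end{lemma}

\begin{proof}
The first sentence follows from the definitions and \eqref{eq:J}. In particular, no high row reaches a sink, so all rows of $\Pi$ are low.

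Let $R$ be the set of low rows that reach no sink. Each $i\in R$ is free and has $\pi(i)\notin S$, and every row adjacent to $\pi(i)$ is high or lies in $R$. Counting the edges of $G_0$ at $\pi(R)$ gives
\[
d|R|\le\sum_{i\in R}m_i+\sum_{i\text{ high}}m_i.
\]
Hence $|T\cap R|\le\sum_{i\in R}d_i\le\varepsilon^{-3/2}\Delta$, by \eqref{eq:Delta}. Every other row of $T\setminus\Pi$ reaches a sink, and each sink is reached by fewer than $1/\varepsilon$ such rows. By \eqref{eq:matching}, there are at most $|T\setminus T_0|+o(|X|)$ sinks.
\end{proof}

Consider the rows that are adjacent to $J$, lie outside $N_0(P)\cup\Pi$, and have $q_i\ge e^{-\tau}$. Call such a row \emph{tested} if $a_i=0$ or $q_i\ge q_0$, and \emph{flagged} otherwise. Both classes are determined by $(\Phi,v_J)$. Let $Z$ be the set of tested rows with $a_i\ge1$; these rows are fragile. Define the \emph{type} of a row by
\[
\theta_i=\begin{cases}1&\text{if $i$ is not tested and $w_i^0$ is structured},\\
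2&\text{if $i$ is tested and $y_i^0$ is structured},\\
0&\text{otherwise}.\end{cases}
\]
Let $X_1=\{i:\theta_i\ne0\}$. All costs will be compared with
\[
\Gamma=\Delta+|X_1|+\varepsilon^3|Z|+\varepsilon^{1/4}L|P|.
\]
We have $X\subset X_1\cup Z$, so $|X|\le\varepsilon^{-3}\Gamma$ and $|J|\le5\varepsilon^{-7}\Gamma$. The sets $T\setminus T_0$ and $T\cap\Pi$ avoid $Z$, so they lie in $X_1$. Adding the costs of the four steps, we obtain, for small $\varepsilon_0$,
\begin{equation}\label{eq:Phi}
H(\Phi)\le\varepsilon^{1/8}\,\E\Gamma+O(\log n).
\end{equation}

\subsection{The values of the kernel vector}

Given $\Phi$, order $J$ at random as follows, independently of $(A,v)$. With probability $1/2$, use a uniform order. Otherwise, order $J\setminus P'$ uniformly and append the pins of $P'$ in their order of creation. In both cases, the neighbors in $J$ of a fragile row appear in uniform order.

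For $j\in J$ we form three lists of candidates for $v_j$. They depend only on $\Phi$, the order, and the values preceding $v_j$.
\begin{enumerate}
\item For each adjacent row $i$ with $|N(i)\cap J|\le b_0$, consider all systems of equations $\ip\xi{u_i}=0$, with $\xi$ running over some set of sign vectors. Whenever a system expresses $v_j$ through preceding values, fix one such expression and list its value. This gives at most $n2^{2^{b_0}}$ candidates.
\item For each adjacent row $i$, list $W_{ij}^{-1}\mathcal L(y)$, where $y$ is the sequence of preceding entries of $u_i$. This gives at most $e^{3\tau+o(d)}$ candidates.
\item If $j\in P'$ and the second order is used, list the single value supplied by Step 2.
\end{enumerate}
Spread mass $1/n$ uniformly over each nonempty list, and mass $1-3/n$ uniformly over $\F_p$. Let $\chi_j$ be the cost of $v_j$ for this measure, averaged over the order. It is a function of $v$.

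For fragile rows, put $k_i=k(u_i)$; then $k_i\le k_0$ by Lemma~\ref{lem:forced}. For $i\in Z$, put $t_i=\min(1,a_i/(k_i+1))$. For flagged rows, put $\lambda_i=\log(1/q_i)\in[k_0\log2,\tau]$. Then
\begin{align}
\chi_j&\le L+4/n&&\text{for all }j\in J,\label{eq:c1}\\
\chi_j&\le L-\varepsilon^{1/4}L&&\text{for }j\in P,\label{eq:c2}\\
\chi_j&\le L-L/(10^4\lambda_i)&&\text{for $j\in J$ adjacent to a flagged row }i,\label{eq:c3}\\
\sum_{j\in N_0(i)\cap J}\chi_j&\le k_it_iL+o(d)&&\text{for }i\in Z.\label{eq:c4}
\end{align}
Indeed, a value in list (i) or (iii) costs $o(d)$, and a value in list (ii) costs at most $L/2$. The value at a pin of $P'$ lies in list (iii) with probability $1/2$. The value at any other pin lies in list (i) with probability at least $1/(k_0+1)$, by Lemma~\ref{lem:forced}. This gives \eqref{eq:c2}. Lemma~\ref{lem:list}, applied to the first order, gives \eqref{eq:c3}. Finally, for $i\in Z$, Lemma~\ref{lem:forced} bounds the expected number of unforced coordinates of $u_i$ in $N_0(i)$ by $\min(k_i,a_ik_i/(k_i+1))=k_it_i$. This gives \eqref{eq:c4}.

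Pad $y_i^0$ with zeros to length $d$, and define
\[
\ell_i=\begin{cases}
\sum_{j\in N_0(i)\cap J}\chi_j+(d_i-a_i)L&\text{if }\theta_i=0,\\
\log(1/\mu(w_i^0))&\text{if }\theta_i=1,\\
\sum_{j\in N_0(i)\cap J}\chi_j+\log(1/\mu(y_i^0))&\text{if }\theta_i=2.
\end{cases}
\]

\begin{lemma}\label{lem:values}
We have
\[
H(v_J\mid\Phi)+H(v\mid\Phi,v_J,S)\le\frac1d\sum_i\E\ell_i+o(\E\Gamma)+1.
\]
\end{lemma}

\begin{proof}
Condition on $\Phi$ and the order, and expand the first term by the chain rule. Let $h_j$ be the average contribution of column $j$, counted as zero when $j\notin J$. Apply Shearer's inequality to the second term. Since $G_0$ is $d$-regular, the left side is at most
\[
\frac1d\sum_i\Big(\sum_{j\in N_0(i)}h_j+H(y_i^0\mid\Phi,v_J,S)\Big).
\]
In the $i$-th summand, condition every entropy on $\theta_i$ as well. By the chain rule for mutual information, this lowers the summand by at most $2H(\theta_i)$.

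Given $\theta_i\in\{0,2\}$, bound the contribution of each column by the mean of $\chi_j$. For $y_i^0$, whose support is known, use the uniform measure in type $0$ and $\mu$ in type $2$. Given $\theta_i=1$, discard the conditioning on $S$ and on all values outside $N_0(i)$. The chain rule then bounds the summand by the entropy of $w_i^0$, for which we use $\mu$. So the conditioned summand is at most $\E\ell_i$.

Finally, \eqref{eq:gibbs} gives $H(\theta_i)\le2/n+\Prob(\theta_i\ne0)\log n$. Hence $\frac2d\sum_iH(\theta_i)\le1+o(\E|X_1|)$.
\end{proof}

\subsection{Cancellations}

After $v_J$ we record one bit for each tested or flagged row. Let $z$ be the collection of these bits.

For a flagged row, $z_i$ indicates that the row is low and free. We give $z_i=1$ the weight $\eta_i=e^{-\sqrt{\lambda_i}}$, so $z_i=0$ costs at most $2\eta_i$. Since $\lambda_i\ge k_0\log2$, for small $\varepsilon_0$ we have
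\begin{equation}\label{eq:eta}
2\eta_i\le\varepsilon/(10^4\lambda_i).
\end{equation}
If $z_i=1$, then $i\in T\setminus T_0$, $\pi(i)\notin S$ and $\lambda_i=\sigma_i$. By \eqref{eq:matching}, these bits cost at most $8\varepsilon^{1/16}\Delta$ in total.

For a tested row, $z_i$ indicates that the part of the row in $J$ cancels, that is, $\sum_{j\in J}A_{ij}v_j=0$. If $a_i=0$, we use the convention $t_i=k_it_i=0$. We give $z_i=1$ the weight $q_ie^{\varepsilon'k_it_i}$, where $\varepsilon'=\varepsilon-4\varepsilon^2$, and give $z_i=0$ the remaining weight. For $i\in Z$, Lemma~\ref{lem:forced} and the monotonicity of $(x^{k_i}-1)/(x-1)$ give
\[
\frac{1-q_ie^{\varepsilon'k_it_i}}{1-q_i}\ge1-\frac{e^{\varepsilon'k_it_i}-1}{2^{k_i}-1}\ge2-e^{\varepsilon't_i}\ge e^{-(\varepsilon-2\varepsilon^2)t_i}.
\]
Let $r_i$ be the probability that a uniform sign vector produces the observed bit. Thus $r_i\in\{q_i,1-q_i\}$ and $r_i\ge e^{-\tau}$. For every tested row,
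\begin{equation}\label{eq:bit}
\text{cost of }z_i\le\log\frac1{r_i}+\begin{cases}-\varepsilon'k_it_i&\text{if }z_i=1,\\(\varepsilon-2\varepsilon^2)t_i&\text{if }z_i=0.\end{cases}
\end{equation}

Let $\omega_i$ be the probability that a uniform sign vector is orthogonal to $w_i$ and, if $i$ is tested, produces the observed bit. Counting the possible sign vectors row by row gives
\begin{equation}\label{eq:A}
H(A\mid v,z)\le e(G)\log2-\sum_i\E\log(1/\omega_i).
\end{equation}
Let $\zeta_i$ be the cost of $z_i$ for tested rows, $2\eta_i$ for flagged rows, and zero otherwise. The net gain from row $i$ is
\[
\gamma_i=\log(1/\omega_i)-\ell_i/d-\zeta_i.
\]

\begin{lemma}\label{lem:gain}
For every outcome, $\sum_i\gamma_i\ge c_0\Gamma/4-5$.
\end{lemma}

\begin{proof}
We claim that every row satisfies
\begin{equation}\label{eq:row}
\gamma_i\ge\frac{m_i\sigma_i}{4d}+\frac{c_0}2\one_{\{i\in X_1\}}+\varepsilon^3\one_{\{i\in Z\}}+\varepsilon^{5/4}|N_0(i)\cap P|\one_{\{i\notin X\}}-\varepsilon^{7/4}\one_{\{i\in Z\cap T\}}-\frac5n .
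\end{equation}

Suppose first that $i$ is not tested, so that $\omega_i=f(w_i)\le g(w_i^0)$.
\begin{itemize}
\item If $w_i^0=0$, then $\ell_i=\zeta_i=0$ and $\gamma_i\ge\sigma_i$.
\item If $w_i^0$ is structured, Corollary~\ref{cor:code} gives $\gamma_i\ge m_i\sigma_i/(4d)+c_0-\zeta_i$, and $\zeta_i\le c_0/2$.
\item If $w_i^0$ is generic, then $\log(1/\omega_i)\ge L-1/p$, so
\[
\gamma_i\ge\varepsilon m_i+\frac1d\sum_{j\in N_0(i)\cap J}(L-\chi_j)-\zeta_i-\frac1p .
\]
If $i$ is not flagged, use \eqref{eq:c1} and \eqref{eq:c2}. If $i$ is flagged, then $a_i\ge1$ and $N_0(i)\cap P=\emptyset$, and we use \eqref{eq:c1}, \eqref{eq:c3} and \eqref{eq:eta}.
\end{itemize}

Now let $i$ be tested, so that $N_0(i)\cap P=\emptyset$. Put $\beta=\log(r_i/\omega_i)$. Fixing the signs on $J$ shows that $\beta\ge\log(1/g(y_i^0))$. If $y_i\ne0$, then also $\beta\ge\tau$, by \eqref{eq:J}. We apply \eqref{eq:c4} and \eqref{eq:bit} in four cases. The terms $o(1)$ below are absent when $a_i=0$.
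\begin{itemize}
\item If $y_i^0$ is generic, then $a_i-k_it_i\ge t_i$ gives
\begin{align*}
\gamma_i&\ge\varepsilon(m_i+a_i-k_it_i)-(\varepsilon-2\varepsilon^2)t_i-o(1)-1/p\\
&\ge\varepsilon m_i+2\varepsilon^2t_i-o(1)-1/p .
\end{align*}
This suffices, because $t_i\ge1/(k_0+1)$ for $i\in Z$.
\item If $y_i^0$ is structured, it has at least $m_i$ zero coordinates. Corollary~\ref{cor:code} gives
\[
\gamma_i\ge m_i\beta/(4d)+c_0-\varepsilon k_0-\varepsilon-o(1)\ge m_i\tau/(4d)+c_0/2+\varepsilon^3.
\]
\item If $y_i^0=0$ and $y_i\ne0$, then $\gamma_i\ge\tau-\varepsilon k_0-\varepsilon-o(1)\ge\tau/4+\varepsilon^3$.
\item If $y_i=0$, then the row is low, $z_i=1$ and $\beta=0$. If $a_i\ge1$, then $i\in Z\cap T$, $\sigma_i=0$ and
\[
\gamma_i\ge-4\varepsilon^2k_0-o(1)\ge\varepsilon^3-\varepsilon^{7/4}.
\]
If $a_i=0$, then $d_i=0$ and $\gamma_i=0$.
\end{itemize}
This proves \eqref{eq:row}, except that the term $m_i\sigma_i/(4d)$ is not obtained for tested low rows with $d_i=0$. The value of $\sigma_i$ on low rows with $d_i=0$ is used nowhere else: \eqref{eq:Delta}, Step~1 and \eqref{eq:matching} involve only high rows and rows with $d_i\ge1$. We therefore complete the definition of $\sigma_i$, and hence of $\Delta$ and $\Gamma$, by the convention, in force throughout Section~\ref{sec4}, that
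\begin{equation}\label{eq:convention}
\sigma_i=0\qquad\text{for every low row with }d_i=0.
\end{equation}
Then \eqref{eq:row} holds for all rows.

A pin is not heavy, so it has at least $(1-\delta)d$ neighbors in $G_0$ outside $X$. Summing \eqref{eq:row} thus gives
\[
\sum_i\gamma_i\ge c_0\Gamma/2-\varepsilon^{7/4}|Z\cap T|-5.
\]
Since $Z\cap T\subset T\setminus\Pi$, Lemma~\ref{lem:flow} yields
\[
\varepsilon^{7/4}|Z\cap T|\le\varepsilon^{1/4}\Delta+\varepsilon^{3/4}|X_1|+o(\Gamma)\le c_0\Gamma/4.\qedhere
\]
\end{proof}

\subsection{The support of the kernel vector}

\begin{lemma}\label{lem:support}
We have $H(S\mid\Phi,v_J,z)\le o(\Lambda+\E\Gamma)+O(\log n)$.
\end{lemma}

\begin{proof}
Let $R$ be the set of free high rows, and let $\mathcal D'$ be the restriction of $\mathcal D$ to the free rows. By Lemma~\ref{lem:flow}, $S=J\cup\pi(R)$, and no arc of $\mathcal D'$ leaves $R$.

Let $R_0$ consist of the rows of $R$ that are adjacent to $J$, except the tested rows with $z_i=1$. This set is determined by $(\Phi,v_J,z)$. To see this, consider a free row $i$ adjacent to $J$.
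\begin{itemize}
\item If $i\in N_0(P)$, then Step 2 records whether it is low.
\item If $i\in\Pi$, it is low.
\item If $i$ is flagged, then $z_i$ tells whether it is low.
\item If $q_i<e^{-\tau}$, or if $i$ is tested and $z_i=0$, then it is high, because low rows have $y_i=0$.
\end{itemize}
The only remaining rows are the tested rows with $z_i=1$.

Call a strongly connected component $I\subset R$ of $\mathcal D'$ a \emph{source} if it avoids $R_0$ and receives no arc from $R\setminus I$. Then $R$ is the set of rows reachable in $\mathcal D'$ from $R_0$ and the sources. It therefore suffices to record one row of each source. We show that the expected number of sources is $o(\Lambda+\E\Gamma+\log n)/\log n$.

Let $I$ be a source and $i\in I$. If $i$ is adjacent to $j\in S\setminus J$, then $\pi^{-1}(j)\in R$ has an arc to $i$, so $j\in\pi(I)$. Also, $i$ is either not adjacent to $J$ or tested with $z_i=1$. Hence $v_{\pi(I)}$ is a kernel vector of $A_{I\times\pi(I)}$ with all coordinates nonzero. Moreover, $G_0$ has exactly $d|I|-\sum_{i\in I}(m_i+a_i)$ edges between $I$ and $\pi(I)$.

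The rows of $I$ are high, and those with $a_i\ge1$ lie in $Z$. By \eqref{eq:Delta}, the number of sources with $\sum_{i\in I}(m_i+a_i)>d/4$ is at most
\[
\frac4d\big(\varepsilon^{-3/2}\Delta+b_0|Z|\big)=\frac{o(\Gamma)}{\log n}.
\]
Every other source is a strongly connected component $I$ of $\mathcal D'$ for which $(I,\pi(I))$ satisfies the hypothesis of Lemma~\ref{lem:block} and the exceptional event of that lemma occurs. Let $\mathcal N$ be the number of such components.

Fix a value of $\Phi$. This fixes $\mathcal D'$ and $\pi$, so $\mathcal N$ becomes a function of $A$. For unconditioned signs, it is a sum of at most $n$ independent indicators, each of mean at most $p^{-1/2}$. The average of $e^{L\mathcal N/4}$ over all signings is thus at most $\exp(np^{-1/4})\le e$. Applying \eqref{eq:gibbs} and averaging over $\Phi$, we get
\[
H(A\mid\Phi)+\frac L4\,\E\mathcal N\le e(G)\log2+1.
\]
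Since $H(A\mid\Phi)\ge H(A)-H(\Phi)$, \eqref{eq:lower} gives $\E\mathcal N\le4(\Lambda+H(\Phi)+1)/L$. The lemma follows from \eqref{eq:Phi} and $\log n=o(L)$.
\end{proof}

\subsection{Conclusion}

By the chain rule,
\begin{align*}
H(A,v)\le{}&H(\Phi)+H(v_J\mid\Phi)+H(z\mid\Phi,v_J)+H(S\mid\Phi,v_J,z)\\
&+H(v\mid\Phi,v_J,S)+H(A\mid v,z).
\end{align*}
The third term is at most $\sum_i\E\zeta_i+8\varepsilon^{1/16}\E\Gamma$. We bound the others by \eqref{eq:Phi}, \eqref{eq:A} and Lemmas~\ref{lem:values} and~\ref{lem:support}. Comparing with \eqref{eq:lower}, we obtain
\[
kL+\E\sum_i\gamma_i\le(1+o(1))\Lambda+\big(\varepsilon^{1/8}+8\varepsilon^{1/16}+o(1)\big)\E\Gamma+O(\log n).
\]
If $\varepsilon_0$ is small, Lemma~\ref{lem:gain} absorbs the term containing $\E\Gamma$. Hence $kL\le(1+o(1))\Lambda+o(L)$, and so $\Lambda\ge kL/2\ge\varepsilon_0dk/2$. This proves Theorem~\ref{thm:main}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:comb}]
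Let $e(I,I')$ be the number of ones of $Q_n$ in $I\times I'$. By the max-flow min-cut theorem, the support contains a $\lfloor d/2\rfloor$-regular spanning subgraph provided that
\[
e(I,I')\ge\frac d2\,(|I|+|I'|-n)\qquad\text{whenever }|I|+|I'|>n.
\]
For such a pair, let $s=\min(|I|,|I'|)$. The mean $d|I||I'|/n$ of $e(I,I')$ is at least $d(|I|+|I'|-n)$ and at least $ds/2$. The Chernoff bound applies to sums of independent hypergeometric variables \cite{Hoeffding}, so the inequality fails with probability at most $e^{-ds/16}$.

The complement of the larger set has fewer than $s$ elements, so there are at most $2n^{2s}$ pairs with a given $s$. For $d\ge C\log n$, the total failure probability is at most $e^{-d/20}$. Outside this event, apply Theorem~\ref{thm:main} to $W=Q_n$, with $K=3$ and $\lfloor d/2\rfloor$ in place of $d$.
\end{proof}

\end{document}
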